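\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate,tabularx}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\MINMAX}{\textsc{CG Min-Max Dissatisfaction}}
\newcommand{\succc}{\textnormal{succ}}

\title{A Short Proof of the Dichotomy for Minimizing Maximum Dissatisfaction under a Common Preference Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Indivisible items are to be divided among $k$ agents whose shared preferences form a directed acyclic graph.
An agent misses an item if it owns neither that item nor a better one, and the largest number of items missed by an agent is to be minimized.
Chiarelli et al.\ proved that this problem is solvable in linear time for $k=2$, and that its decision version is \NP-complete for every fixed $k\ge 3$, even on graphs of in-degree at most two without a directed path of length two.
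We give simpler proofs of both statements.
For two agents, a one-line allocation rule is optimal.
For the hardness result, we add as many isolated items as the dissatisfaction threshold, after which both directions of the reduction follow from one identity.
We also give a short proof of polynomial-time solvability on disjoint unions of out-stars, with an explicit description of the optimum when $k\ge3$.
\end{abstract}

\section{Introduction}

In the fair division of indivisible items, agents often cannot put numbers on the items and can compare only some pairs of them.
Chiarelli et al.~\cite{adt2021,general} proposed a way to evaluate allocations from such information alone.
The comparisons are recorded in a directed acyclic \emph{preference graph}, and the \emph{dissatisfaction} of an agent counts the items that cannot be reached in this graph from anything the agent owns.

\medskip
The subject of this paper is the egalitarian problem for agents who share one preference graph, called {\MINMAX} and defined in Section~\ref{sec:prelim}.
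It was studied by Chiarelli, Dallard, Darmann, Lendl, Milani\v{c}, Mur\v{s}i\v{c}, and Pferschy~\cite{minmax}.
Their main result is a dichotomy in the number $k$ of agents~\cite[Theorems~4 and~5]{minmax}:
\begin{enumerate}[(1)]
\item for $k=2$, the problem is solvable in linear time on every preference graph;
\item for every fixed $k\ge 3$, it is \NP-complete, even on preference graphs of in-degree at most two without a directed path of length two.
\end{enumerate}
A companion paper by the same authors~\cite{minsum} establishes the same dichotomy for the \emph{sum} of the dissatisfactions.
The additional difficulty with the maximum is that the dissatisfaction has to be balanced among the agents.

\subsection{Our contribution}

Section~\ref{sec:general} contains simpler proofs of (1) and (2), at full strength.
The only result quoted in them is the \NP-completeness of graph coloring.

The proof of (1) in~\cite{minmax} forms four sets from the top two layers of the graph and shows that they are disjoint.
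We split the sources evenly and give every other item to the agent who does not own a chosen in-neighbor of it.
There are no layers to compute and no disjointness to verify.

The proof of (2) in~\cite{minmax} starts from the vertex--edge incidence graph of the graph to be colored.
It takes $k$ disjoint copies, proves one direction by averaging and analyzing equality in a lower bound, and proves the other by rotating the agents from copy to copy.
We use a single copy and add $d$ isolated items, where $d$ is the dissatisfaction threshold itself.
An agent then meets the threshold exactly when it is compensated with one isolated item for every other item that it misses.
This is an equivalence, so the copies, the rotation, and the separate treatment of the two directions all disappear.

In Section~\ref{sec:stars}, which is not needed for the dichotomy, compensation by single items also shortens the longest proof in~\cite{minmax}, that of polynomial-time solvability on disjoint unions of out-stars~\cite[Theorem~7]{minmax}.

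\medskip
Several ingredients come from earlier work.
The use of coloring, the incidence graph, and the value of the threshold are from~\cite{minmax}, and counting dissatisfaction item by item is from~\cite[Lemmas~4 and~9]{minsum}.
What we change in the hardness proof is the balancing step.
Our padding is modeled on the folklore reduction from coloring to equitable coloring, which also adds isolated vertices.
The rule for two agents is a directed version of the usual spanning-forest proof of Ore's theorem~\cite{ore} that a graph without isolated vertices has two disjoint dominating sets.
Changing the agent along arcs is also used for out-trees and polytrees in~\cite[Section~4]{minsum}.
For out-stars, we follow~\cite{minmax} in assigning the roots by the largest-first greedy rule of Graham~\cite{graham}, and we cap values at the target, as is standard in max-min allocation (see, e.g.,~\cite{santa}).

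\section{Preliminaries}\label{sec:prelim}

Let $K=\{1,\ldots,k\}$ be the set of agents, and let $G=(V,A)$ be a directed acyclic graph whose vertices are the items.
If $(u,v)\in A$, then $u$ is an \emph{in-neighbor} of $v$ and $v$ is an \emph{out-neighbor} of $u$.
A \emph{source} has no in-neighbor, a \emph{sink} has no out-neighbor, and an \emph{isolated} item has neither.
The length of a path is its number of arcs.
We write $\succc[u]$ for the set of items reachable from $u$ by a directed path, including $u$ itself.
An \emph{out-star} consists of one vertex and arcs from it to zero or more sinks.

An \emph{allocation} is a map $c\colon V\to K$, and agent $c(v)$ \emph{owns} item $v$.
An agent \emph{dominates} $v$ if it owns an item $u$ with $v\in\succc[u]$, and it \emph{misses} $v$ otherwise.
Its \emph{satisfaction} is the number of items it dominates, and its \emph{dissatisfaction} is the number of items it misses.
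In~\cite{minmax}, items may also remain unallocated.
This does not change the optimum, because an additional item never increases an agent's dissatisfaction.

\medskip
\noindent{\MINMAX}

\smallskip
\noindent\begin{tabularx}{\textwidth}{@{}l X}
\textbf{Input:} & Agents $K$, a preference graph $G=(V,A)$, and an integer threshold~$d$.\\
\textbf{Question:} & Can the items be allocated so that no agent misses more than $d$ of them?
\end{tabularx}
\medskip

An allocation is \emph{optimal} if its maximum dissatisfaction is as small as possible.

We use two classical results.
The problem \textsc{$k$-Colorability} asks whether the vertices of a simple undirected graph can be colored with $k$ colors so that adjacent vertices get different colors.
It is \NP-complete for every fixed $k\ge 3$ (see~\cite{gjs}).
Hall's theorem~\cite{hall}, needed only in Section~\ref{sec:stars}, says that a finite bipartite graph with sides $X$ and $Y$ has a matching covering $X$ if and only if every $X'\subseteq X$ has at least $|X'|$ neighbors.
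Such a matching can be found in polynomial time~\cite{hk}.

\section{General results for {\MINMAX}}\label{sec:general}

We begin with two agents, where nothing but the sources needs to be missed.

\begin{theorem}\label{th:two}
Let $k=2$, and let $G=(V,A)$ be a preference graph with $s$ sources.
Then the optimal maximum dissatisfaction is $\lceil s/2\rceil$, and an optimal allocation can be found in time $\mathcal{O}(|V|+|A|)$.
\end{theorem}

\begin{proof}
A source is dominated only by its owner, so some agent misses at least $\lceil s/2\rceil$ items.
To attain this bound, split the sources as evenly as possible and go through the other items in topological order.
For each such item $v$, choose an in-neighbor $u$ and give $v$ to the agent who does not own $u$.
Then both agents dominate $v$, so each agent misses only the sources of the other.
The procedure takes linear time.
\end{proof}

With three or more agents, allocations can encode colorings.

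\begin{theorem}\label{th:three}
For every fixed $k\ge 3$, {\MINMAX} is \NP-complete, even when restricted to preference graphs of in-degree at most two without a directed path of length two.
\end{theorem}

\begin{proof}
An allocation can be checked by $k$ graph searches, so the problem is in \NP.
Given an instance $H=(U,E)$ of \textsc{$k$-Colorability}, set
\[
d=(k-1)|U|+(k-3)|E|.
\]
The items are the elements of $U\cup E$ and $d$ new isolated items.
The arcs are $(u,e)$ and $(v,e)$ for each edge $e=uv$ of $H$.
This graph has the required form and can be built in polynomial time.

Consider an allocation $c$ of $U\cup E$, and let $m_i$ be the number of items of $U\cup E$ that agent $i$ misses.
If agent $i$ also receives $z_i$ of the new items, its dissatisfaction is $m_i+d-z_i$, which is at most $d$ exactly when $z_i\ge m_i$.
As there are $d$ new items, $c$ extends to a solution if and only if $\sum_{i} m_i\le d$.

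A vertex of $H$ is dominated only by its owner, and an edge $e=uv$ exactly by the owners of $u$, $v$, and $e$.
Counting item by item gives
\[
\sum_{i\in K} m_i=(k-1)|U|+\sum_{e=uv\in E}\bigl(k-|\{c(u),c(v),c(e)\}|\bigr).
\]
This is at most $d$ if and only if $c(u)$, $c(v)$, $c(e)$ are distinct for every edge $e=uv$.
Such a map $c$ exists if and only if $H$ is $k$-colorable, since $k\ge 3$ leaves a third color for each edge.
\end{proof}

\section{A polynomially solvable case: out-stars}\label{sec:stars}

A disjoint union of out-stars has so many sinks that they can play the compensating role of the isolated items above.
Here it is convenient to maximize the minimum satisfaction, which is equivalent because satisfaction and dissatisfaction sum to $|V|$.

\begin{theorem}\label{th:stars}
Let $G=(V,A)$ be a disjoint union of out-stars.
For $k\ge 3$ and an integer $t\ge 1$, some allocation gives every agent satisfaction at least $t$ if and only if
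\begin{equation}\label{eq:stars}
\sum_{v\in V}\min\{|\succc[v]|,\,t\}\ge kt.
\tag{$*$}
\end{equation}
On such graphs, an optimal allocation can be found in polynomial time, even when $k$ is part of the input.
\end{theorem}

\begin{proof}
Call $w(v)=\min\{|\succc[v]|,t\}$ the \emph{weight} of $v$.
An agent with satisfaction at least $t$ owns items of total weight at least $t$, so \eqref{eq:stars} is necessary.

Now assume~\eqref{eq:stars}.
Let $\ell$ be the number of sinks, including isolated items.
Call the other items \emph{roots}, and let $W$ be their total weight.
Each root has a sink of its own, so $W\le 2\ell$.
Thus $3t\le kt\le W+\ell\le 3\ell$, and $t\le\ell$.

Assign the roots in order of nonincreasing weight, each to an agent whose \emph{load}, the total weight of its roots, is currently smallest.
The \emph{deficit} of an agent with load $x$ is $\max\{t-x,0\}$.
We claim that the final deficits $f_1,\ldots,f_k$ sum to at most $\ell$.
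If no load exceeds $t$, their sum is $kt-W\le\ell$.
Otherwise, consider the moment just before a root $r$ takes a load above $t$.
Every load is then greater than $t-w(r)\ge 0$.
Hence every agent has deficit at most $w(r)-1$ and already owns a root, which has at least $w(r)-1$ out-neighbors by the order of assignment.
Deficits never grow, so $\sum_i f_i\le k(w(r)-1)\le\ell$.

The satisfaction of an agent is at least its load.
It therefore suffices to give each agent $i$ another $f_i$ sinks that it currently misses.
We apply Hall's theorem to $f_i$ copies of each agent $i$, each joined to the sinks that $i$ misses.
A sink is currently dominated by at most one agent, so a set containing copies of two different agents has $\ell\ge\sum_i f_i$ neighbors.
A single agent $i$ with $f_i>0$ has load $t-f_i<t$, so each of its roots $r$ has $w(r)=|\succc[r]|$.
It thus dominates at most $t-f_i$ sinks and misses at least $\ell-t+f_i\ge f_i$ of them.
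Hence the required matching exists.
Unmatched sinks are allocated arbitrarily.

This construction takes polynomial time.
For $k\ge3$, applying it to the largest $t\in\{1,\ldots,|V|\}$ that satisfies~\eqref{eq:stars} gives an optimal allocation; if there is no such $t$, every allocation is optimal.
The case $k=2$ is Theorem~\ref{th:two}, and $k=1$ is trivial.
\end{proof}

\section{Conclusions}

The dichotomy for {\MINMAX} has a local explanation.
An item and one of its in-neighbors can always be given different owners, whereas giving an item and two in-neighbors three different owners is a coloring constraint.

The padding step in the proof of Theorem~\ref{th:three} uses nothing about the incidence graph.
For any preference graph $G$, any number of agents, and any integer $d\ge0$, it shows that $G$ admits total dissatisfaction at most $d$ if and only if $G$ with $d$ additional isolated items admits maximum dissatisfaction at most $d$.
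Hardness results for the sum therefore carry over to the maximum on every class of preference graphs that is closed under adding isolated vertices.

\medskip
The complexity on out-forests with an arbitrary number of agents, raised as a question in~\cite{minmax}, is not settled by these arguments.
Our proof for out-stars depends on a large supply of sinks, which deeper trees need not have.

\end{document}
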